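\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{From Unambiguous Automata to Quantifier-Free Presburger Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that turns an unambiguous automaton recognizing a Presburger-definable subset of $\N^n$ into an equivalent quantifier-free formula, in time polynomial in the number of states and in $n$. The formula uses integer parts, conditional terms and shared subexpressions. The same holds for deterministic weak B\"uchi automata recognizing sets definable in mixed integer / real linear arithmetic; for this formula language, this solves a problem stated by Monniaux. We also decide whether an unambiguous automaton over $\N^n$ recognizes a definable set, and more generally whether a $b$-regular power series in $n$ variables is rational. This takes randomized polynomial time, or deterministic polynomial time multiplied by $2^{O(n)}$. For arbitrary nondeterministic automata, definability is PSPACE-complete and formulas may need exponential size.
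\end{abstract}

\section{Introduction}
Take a formula of linear arithmetic and write its models in some base $b$. The words obtained are recognized by a finite automaton, which can be built by induction on the formula. Quantifiers disappear during this construction. For instance, $\exists y~x=3y$ over the natural numbers becomes a three-state automaton that keeps track of $x$ modulo $3$. To obtain a quantifier elimination procedure, one must still get from this automaton to a formula such as $x=3\fl{x/3}$.

Monniaux \cite{Mon} compared his elimination algorithm for linear real arithmetic with the automata-based tool \textsc{Lira} \cite{Lira}, which also handles integer variables. He listed the efficient reconstruction of a quantifier-free formula from the automaton as an open problem. A companion problem arises when the automaton has another origin, such as a fixed point computation: one must then decide whether any formula defines its set.

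In arbitrary dimension, polynomial algorithms were known, to our knowledge, only for deterministic automata that read integers least significant digit first \cite{Ler05}. Bringing another automaton into that form can cost an exponential. In this paper we treat all \emph{unambiguous} automata, those with at most one accepting run on each word. They include deterministic automata in both digit orders. The dimension $n$ is part of the input, and formulas may use integer parts, conditional terms and sharing. We prove the following.
\begin{itemize}
\item If an unambiguous automaton recognizes a Presburger-definable subset of $\N^n$, a quantifier-free formula can be computed in deterministic polynomial time (Theorem~\ref{th:rec}). The same is true of definable mixed integer / real sets given by deterministic weak B\"uchi automata, the case in Monniaux's question (Theorem~\ref{th:mixed}).
\item Definability for unambiguous automata over $\N^n$, and rationality of the series represented by a weighted automaton, are decidable in randomized polynomial time (Theorem~\ref{th:rand}). They are decidable deterministically at the cost of a factor $2^{O(n)}$, hence in polynomial time for automata given by a transition table over digit vectors (Theorem~\ref{th:det}).
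\item For nondeterministic automata, definability is PSPACE-complete and the formula may need exponential size (Theorem~\ref{th:nfa}).
\end{itemize}

The integer algorithms ignore the graph of the automaton and use only the dimension $N$ of the vector space spanned by its residuals. Their basis is a degree bound: if the generating series is rational, then all sufficiently deep residuals have a common denominator of degree at most $N$ in each variable.

\section{The Setting}
We first fix the representations of sets, then list the known results that we use.

\subsection{Generalities}
The base $b\ge2$ is fixed. A \emph{letter} is an element of $\Sigma=\{0,\dots,b-1\}^n$. A word $w\in\Sigma^*$, most significant letter first, denotes a vector $[w]\in\N^n$, and $|w|$ is its number of letters. Automata read each letter one digit at a time, so their size need not be exponential in $n$. An automaton given by a full transition table over $\Sigma$, or by ordered decision diagrams, can be put in this form in polynomial time. An automaton \emph{recognizes} $S\subseteq\N^n$ if it accepts $w\in\Sigma^*$ exactly when $[w]\in S$.

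A \emph{weighted automaton} with $N$ states consists of a row $\alpha$, a column $\beta$ and $N\times N$ matrices $A_0,\dots,A_{b-1}$, all rational. Let $A_w$ be the product of these matrices along the digits of $w$. The automaton \emph{represents} $f:\N^n\to\Q$ if $f([w])=\alpha A_w\beta$ for all $w\in\Sigma^*$. Such functions are called $b$-regular \cite{AS}. The transition matrices of an unambiguous automaton recognizing $S$ represent the indicator function of $S$. Reversal preserves unambiguity, so the choice of digit order is immaterial.

We extend $f$ by zero to $\Z^n$ and identify it with the series $\sum_x f(x)z^x$, where $z^x=z_1^{x_1}\cdots z_n^{x_n}$. For an integer $m$, $f(z^m)$ means $f(z_1^m,\dots,z_n^m)$. A series is \emph{rational} if it is a quotient of polynomials. Its reduced denominator then has a nonzero constant term.

\emph{Terms} are built from variables and rational constants by addition, multiplication by a constant, integer part $\fl{t}$, and conditionals $\mathsf{ite}(\phi,t,t')$. \emph{Quantifier-free formulas} are Boolean combinations of comparisons between terms. Constants are written in binary, and a repeated subexpression is counted once, as with the \texttt{let} construct of SMT solvers. Over $\N^n$, these formulas define exactly the Presburger-definable sets. A formula is \emph{plain} if it has no sharing, no conditionals, and integer parts nested at most two deep.

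\subsection{Building blocks}
\begin{description}
\item[(B1)] The indicator of a Presburger-definable subset of $\N^n$ is a rational series; see \cite{Woods}.
\item[(B2)] Let $a_1,\dots,a_m\in\N^n\setminus\{0\}$ span $\R^n$, and consider the arrangement of the linear hyperplanes spanned by these vectors. There is a modulus such that, on each cell (of any dimension) and each residue class, the coefficient of $z^x$ in $\prod_j(1-z^{a_j})^{-1}$ is a polynomial in $x$ of degree at most $m-n$ \cite{Stu,SV}.
\item[(B3)] Given $\xi\in\Q^n$ and a rational $0<\epsilon<1$, one can find in polynomial time $p\in\Z^n$ and an integer $1\le q\le 2^{n^2}\epsilon^{-n}$ with $\|q\xi-p\|_\infty\le\epsilon$ \cite{LLL}.
\item[(B4)] Given vectors and matrices, one can find in polynomial time a basis of the span of all images of the vectors under products of the matrices. One extends products a factor at a time and discards dependent results \cite{Tze}.
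\end{description}
We also use polynomial-time algorithms for Hermite normal forms and linear programming \cite{Sch86}. A polynomial-time computation on a given number of bits can be compiled, in polynomial time, into a Boolean circuit.

\section{Reconstruction and Decision Algorithms}
We begin with the structure of rational $b$-regular series. We then describe a subroutine \textsc{Shrink}, the main algorithm \textsc{Reconstruct}, and the test \textsc{IsRational}.

\subsection{Sections and Denominators}
The \emph{section} of $f$ by a word $w$ is $f_w(x)=f(b^{|w|}x+[w])$. We have $f_{ww'}=(f_{w'})_w$ and, for every $k$,
\begin{equation}\label{eq:sec}
f(z)=\sum_{|w|=k}z^{[w]}f_w(z^{b^k}).
\end{equation}
The monomials $z^{[w]}$, $|w|=k$, are a basis of $\Q(z)$ over $\Q(z^{b^k})$, and they stay independent over the power series in $z^{b^k}$. Thus \eqref{eq:sec} also defines sections of arbitrary rational functions, and sections of rational series are rational.

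A finite-dimensional $\Q$-space $V$ of series is \emph{stable} if it is closed under sections. Let $V^{(k)}$ be the span of the sections of its elements by words of length $k$. These spaces decrease and each determines the next, so they are constant from $k=\dim V$ on. We call their limit $V^\infty$ the \emph{core} of $V$. For every $k$, the core is spanned by its own sections of length $k$.

Suppose $f$ is represented with $N$ states. Since $f_w$ depends linearly on $A_w\beta$, the sections of $f$ span a stable space of dimension at most $N$. Its core is spanned by the $f_w$ with $|w|\ge N$. By \eqref{eq:sec}, $f$ is rational if and only if all elements of this core are.

In Lemmas~\ref{lem:deg} to~\ref{lem:per}, $V$ is a stable space of \emph{rational} series with $\dim V\le N$, and $D$ is the least common denominator of $V^\infty$.

\begin{lemma}\label{lem:deg}
The polynomials $D$ and $Dg$, for $g\in V^\infty$, have degree at most $N$ in each variable.
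\end{lemma}
\begin{proof}
We may assume $V^\infty\neq0$. Fix a variable $z_i$. Let $K$ be the field of rational functions in the other variables, $R=K[z_i,z_i^{-1}]$, and $d=\deg_{z_i}D$. As $z_i$ does not divide $D$, the space $R/DR$ has dimension $d$ over $K$, and any $d$ consecutive powers of $z_i$ span it. Choose $k\ge1$ with $b^k\ge d$. Every element of $R$ is then congruent modulo $DR$ to a sum
\begin{equation}\label{eq:red}
\sum_{|w'|=k}c_{w'}(z^{b^k})\,z^{-[w']},\qquad c_{w'}\in K.
\end{equation}
Let $\Lambda$ be the section by the zero word of length $k$. It satisfies $\Lambda(R)\subseteq R$ and
\[
\Lambda\bigl(r(z^{b^k})\,z^{-[w]}g\bigr)=r\,g_w\qquad(r\in R,\ g\in V^\infty,\ |w|=k).
\]
In this identity, replace $r(z^{b^k})z^{-[w]}$ by a congruent sum \eqref{eq:red}. Since $Dg\in R$, we obtain $r\,g_w\in\sum_{w'}c_{w'}g_{w'}+R$. The $g_w$ span $V^\infty$, so
\[
RV^\infty+R=KV^\infty+R.
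\]
The left side is $D^{-1}R$, because $R$ is a principal ideal domain and, by Gauss's lemma, $D$ and the numerators $Dg$ have no common factor in $R$. Hence $V^\infty$ spans the $d$-dimensional $K$-space $D^{-1}R/R$, and $d\le N$.

Define the degree in $z_i$ of a fraction as that of its numerator minus that of its denominator, and let $\rho$ be its maximum on $V^\infty$. The function $z^{[w]}g_w(z^{b^k})$ is a linear combination of the $g(\zeta_1z_1,\dots,\zeta_nz_n)$ with $\zeta_j^{b^k}=1$. So $b^k\deg g_w\le\rho$. This gives $b^k\rho\le\rho$, that is, $\rho\le0$.
\end{proof}

The bound is attained by $1/(1-z^N)$ when $N$ is coprime to $b$. Passing to the core is necessary: the sections of $1/(1-z^{b^k})$ span a space of dimension only $k+1$.

\begin{lemma}\label{lem:cyc}
Up to a constant, every irreducible factor of $D$ over $\C$ is $1-\omega z^v$, where $\omega$ is a root of unity and $v\in\{0,\dots,N\}^n$.
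\end{lemma}
\begin{proof}
By \eqref{eq:sec}, $D(z)$ divides $D(z^b)$. Let $C$ be the zero set of an irreducible factor in $(\C^*)^n$. For $z\in C$ we have $D(z^{b^k})=0$ for all $k$. This is impossible if one monomial of $D$ has larger modulus at $z$ than all the others. So $C$ is covered by finitely many closed sets $|z^a|=1$, with $a\in\Z^n\setminus\{0\}$. One of them has interior in the smooth part of $C$, which is connected and dense. By the open mapping theorem, that $z^a$ is constant on $C$.

Hence $C$ has an equation $\omega z^v=1$ with $v$ primitive. Since $D(0)\ne0$, we can take $v\ge0$, and Lemma~\ref{lem:deg} bounds its entries. The images of $C$ under $z\mapsto z^{b^k}$ are zeros of $D$, so every $1-\omega^{b^k}z^v$ divides $D$. Therefore $\omega$ is a root of unity.
\end{proof}

\subsection{Periods}
We use the following constants, all of polynomial bit length:
\[
B=(nN)^n+1,\qquad \mu=(2N^2)!,\qquad M=b^N\mu .
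\]
A linear form $\ell$ with integer coefficients is \emph{short} if $\|\ell\|_1<B$. The coordinates are short. By Cramer's rule, every hyperplane spanned by vectors of $\{0,\dots,N\}^n$ has a short equation. Two points $x,x'\in\Z^n$ have the same \emph{type} if, for every short $\ell$, the values $\ell(x),\ell(x')$ are equal, or both at least $B$, or both at most $-B$.

\begin{lemma}\label{lem:type}
There is an integer $M_0$ coprime to $b$ such that each $g\in V^\infty$ is a polynomial of degree at most $nN$ on the points having a given type and a given residue modulo $M_0$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:deg} and~\ref{lem:cyc}, $D$ divides a product of at most $nN$ binomials $1-z^{a}$, each $a$ a multiple of a vector of $\{0,\dots,N\}^n$. Add the $n$ factors $1-z_i$ and apply (B2) to each monomial of the numerators. We get a modulus $M_1$ and a finite set $E\subset\N^n$ such that each $g\in V^\infty$ is a polynomial of degree at most $nN$ once we fix $x\bmod M_1$ and the signs of $\ell(x-e)$, for all short $\ell$ and $e\in E$.

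Now put $x=b^ky+[w]$ with $|w|=k$ large. The residue of $x$ is determined by $y$ modulo $M_0$, the largest divisor of $M_1$ coprime to $b$. If $|\ell(y)|\ge B$, then $\ell(x)$ has the sign of $\ell(y)$ and $|\ell(x)|\ge b^k$. Otherwise the type of $y$ determines $\ell(x)$. The claim therefore holds for the sections $g_w$, and they span $V^\infty$.
\end{proof}

This argument gives no polynomial bound on the length of $M_0$, which may involve exponentially many determinants. The next lemma lets us use $\mu$ instead.

\begin{lemma}\label{lem:per}
Let $g\in V^\infty$, $c\in\Z^n$ and $u\in\N^n$. For large integers $t$, $g(c+tu)$ is a polynomial in $t$ of degree at most $nN$ on each residue class modulo $\mu$.
\end{lemma}
\begin{proof}
If the ray never enters $\N^n$, the function is zero. Otherwise move $c$ along the ray so that $c\in\N^n$ and the type of $c+tu$ is constant for $t\ge0$. By Lemma~\ref{lem:type},
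\[
g(c+tu)=\sum_{\omega^{M_0}=1}P_\omega(t)\,\omega^t
\]
for some polynomials $P_\omega$ of degree at most $nN$. Choose $\theta=b^k>1$ larger than all entries of $c$ and $u$, with $\theta\equiv1\pmod{M_0}$. Let $w_c,w_u$ be the words of length $k$ denoting $c,u$. Then $[w_u^jw_c]=c+t_ju$, where $t_j=\theta+\dots+\theta^j\equiv j\pmod{M_0}$.

The number $s_j=g(c+t_ju)$ is obtained from $g_{w_c}$ by taking $j$ times the section by $w_u$ and evaluating at $0$. That section is a linear map of $V$, so $(s_j)$ satisfies a rational linear recurrence of order at most $N$. On the other hand, $s_j=\sum_\omega P_\omega(t_j)\omega^j$ is a combination of geometric sequences with distinct ratios $\omega\theta^i$. If $P_\omega\ne0$, the ratio $\omega\theta^{\deg P_\omega}$ has a nonzero coefficient, so $\omega$ has degree at most $N$ over $\Q$. A root of unity of order $m$ has degree $\varphi(m)\ge\sqrt{m/2}$. Hence $\omega^\mu=1$.
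\end{proof}

Call $h,h'\in\Z^n$ \emph{aligned} if there is $u\in\Z^n$ such that, for every short $\ell$,
\[
\ell(u)=0\ \Rightarrow\ \ell(h)=\ell(h'),\qquad
\ell(u)>0\ \Rightarrow\ \ell(h)\ge B\text{ and }\ell(h')\ge B .
\]
If moreover $h\in\N^n$, then $u,h'\in\N^n$, because the coordinates and their opposites are short.

\begin{lemma}\label{lem:tile}
Let $f$ be represented with $N$ states, be rational, and take finitely many values. If $h,h'\in\N^n$ are aligned, then $f(Mh+r)=f(Mh'+r)$ for all $r\in\{0,\dots,M-1\}^n$.
\end{lemma}
\begin{proof}
Write $r=b^Nr'+[w]$ with $|w|=N$. Put $g=f_w$, $x=\mu h+r'$ and $x'=\mu h'+r'$. Then $g$ is in the core, and we must show $g(x)=g(x')$. The points $x,x'$ are aligned with the same $u$, since $\mu B-(\mu-1)B=B$. For a large integer $t$, every short form has the same sign at $u$ and at
\[
u'=h'-h+tM_0u .
\]
So the type is constant along each of the sequences $x+ju'$ and $x'+ju$, $j\ge0$. A polynomial taking finitely many values on an arithmetic progression is constant. By Lemma~\ref{lem:type}, $g$ thus has period $M_0$ along both sequences. By Lemma~\ref{lem:per} it eventually has period $\mu$ along the first, and being periodic it has that period from the start. Therefore
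\[
g(x)=g(x+\mu u')=g(x'+\mu tM_0u)=g(x').\qedhere
\]
\end{proof}

\subsection{Small Representatives}
Given $h$ of arbitrary size, we want an aligned point of polynomial bit length. There are too many short forms to evaluate them all. We adapt the decomposition of Frank and Tardos \cite{FT} so that it preserves small values as well as signs, and so that a linear formula can carry it out.

\begin{algorithm}[H]
\caption{$\textsc{Shrink}(h)$: Find a small point aligned with $h\in\Z^n$}
\begin{algorithmic}
\STATE $\epsilon\gets1/(4B)$; $Q\gets2^{n^2}\epsilon^{-n}$; $y_1\gets h$; $m\gets0$
\WHILE{$\|y_{m+1}\|_\infty\ge2BQ^n$}
 \STATE $m\gets m+1$; $\lambda_m\gets\|y_m\|_\infty$
 \STATE $\xi\gets$ a binary approximation of $y_m/\lambda_m$ within $\epsilon/Q$
 \STATE $(p_m,q_m)\gets$ the result of (B3) on $\xi,\epsilon$
 \STATE $y_{m+1}\gets q_my_m-\lambda_mp_m$
\ENDWHILE
\STATE $\Pi\gets$ an integer projection matrix with kernel $P=\operatorname{span}(p_1,\dots,p_m)$
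\STATE $u\gets\sum_{i\le m}(2BQ)^{m-i}p_i$
\STATE $h'\gets\Pi y_{m+1}/(q_1\cdots q_m)+B(1+2BQ^n\|\Pi\|)\,u$
\ENSURE $h'\in\Z^n$ is aligned with $h$
\end{algorithmic}
\end{algorithm}

Here $\|\Pi\|$ is the operator norm for $\|\cdot\|_\infty$. The matrix $\Pi$ exists because $P\cap\Z^n$ is a direct summand of $\Z^n$, and a Hermite normal form yields it.

\begin{lemma}\label{lem:shrink}
\textsc{Shrink} is correct. Quantifier-free formulas in $h$ giving the bits of $h'$ can be built in time polynomial in $N$ and $n$.
\end{lemma}
\begin{proof}
The two approximation errors add up to
\begin{equation}\label{eq:ft}
\|y_{i+1}\|_\infty\le\lambda_i/(2B).
\end{equation}
In particular $\|p_i\|_\infty\le q_i\le Q$. Where a coordinate of $y_i$ is $0$ or $\pm\lambda_i$, that of $y_{i+1}$ is a multiple of $\lambda_i$, hence zero. So $m\le n$. Since $y_{m+1}\equiv q_1\cdots q_mh$ modulo $P$, the first summand of $h'$ is the integer vector $\Pi h$. Its norm is at most $2BQ^n\|\Pi\|$.

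Let $\ell$ be short. If it vanishes on $P$, then $\ell(u)=0$ and $\ell(h')=\ell(\Pi h)=\ell(h)$. Otherwise take the first $i$ with $\ell(p_i)\neq0$, say $\ell(p_i)\ge1$. As $|\ell(p_j)|\le BQ$ for all $j$, we get $\ell(u)\ge1$, and so $\ell(h')\ge B$. By \eqref{eq:ft},
\[
q_1\cdots q_i\,\ell(h)=\lambda_i\ell(p_i)+\ell(y_{i+1})\ge\lambda_i/2\ge BQ^n,
\]
so $\ell(h)\ge B$. The points are aligned.

To build the formulas, unroll the loop $n$ times. The unbounded quantities $y_i,\lambda_i$ are kept as terms. All the others have polynomial length and are kept as bits. Absolute values and maxima are conditionals. The leading bits of a ratio $r/\lambda$, with $0\le r\le\lambda$, come from the long division step $r\mapsto\mathsf{ite}(2r\ge\lambda,2r-\lambda,2r)$. The product of a term $t$ by a number with bits $\phi_k$ is $\sum_k\mathsf{ite}(\phi_k,2^kt,0)$. The last vector $y_{m+1}$ is bounded, so its bits can be read off with integer parts. What remains is a polynomial-time computation on bits.
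\end{proof}

\subsection{Main Algorithm}
\begin{algorithm}[H]
\caption{\textsc{Reconstruct}: Output the following computation as a formula in $x\in\N^n$}
\begin{algorithmic}
\STATE $h\gets\fl{x/M}$; $r\gets x-Mh$
\STATE $x'\gets M\cdot\textsc{Shrink}(h)+r$ \COMMENT{$x'$ has polynomial length}
\STATE test whether the automaton accepts the expansion of $x'$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:rec}
Let an unambiguous automaton with $N$ states recognize $S\subseteq\N^n$. Then $S$ is Presburger-definable if and only if its indicator is a rational series. In that case \textsc{Reconstruct} outputs a quantifier-free formula defining $S$, in deterministic time polynomial in $N$ and $n$.
\end{theorem}
\begin{proof}
A definable set has a rational indicator by (B1). If the indicator is rational, Lemmas~\ref{lem:tile} and~\ref{lem:shrink} give $x\in S\Leftrightarrow x'\in S$. The formula then defines $S$, which is therefore definable. The bits of $r$ are read off with integer parts, and those of $\textsc{Shrink}(h)$ come from Lemma~\ref{lem:shrink}. Computing $x'$ and running the automaton on it take polynomial time on these bits.
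\end{proof}

\subsection{Deciding Definability}
By Theorem~\ref{th:rec}, it suffices to test rationality. Put $\delta=nN$ and $T=(b+2)\delta+bn$. Let $g_1,\dots,g_r$ span the core of the sections of $f$, and let $g_{j,k}$ be the homogeneous part of degree $k$ of $g_j$. Define a matrix $H(z)$ with rows indexed by $(j,k)$ for $1\le j\le r$ and $\delta<k\le T$, columns indexed by $0\le i\le\delta$, and entries $g_{j,k-i}(z)$.

\begin{algorithm}[H]
\caption{$\textsc{IsRational}(f)$: Randomized rationality test}
\begin{algorithmic}
\STATE compute sections $g_1,\dots,g_r$ spanning the core
\STATE draw $\xi$ uniformly from $\{1,\dots,2T(\delta+1)\}^n$
\STATE answer ``rational'' if and only if $\operatorname{rank}H(\xi)\le\delta$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:hankel}
Suppose the sections of $f$ span a space of dimension at most $N$. Then $f$ is rational if and only if $H(z)$ has rank at most $\delta$ over $\Q(z)$.
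\end{lemma}
\begin{proof}
If $f$ is rational, $D$ and the $Dg_j$ have total degree at most $\delta$ by Lemma~\ref{lem:deg}. The homogeneous parts of $D$ then form a nonzero vector in the kernel of $H$.

Conversely, write $\vec g=(g_j)_j$ and let $t$ be a new variable. A kernel vector gives polynomials $G(t,z)\ne0$ and $\vec P(t,z)$, of degree at most $\delta$ in $t$, with $G\,\vec g(tz)=\vec P+O(t^{T+1})$. Thus $\vec F=\vec P/G$ satisfies $\vec F-\vec g(tz)=O(t^{T+1-\delta})$.

The core is stable, so \eqref{eq:sec} gives $\vec g(z)=C(z)\,\vec g(z^b)$ for a polynomial matrix $C$ of total degree at most $(b-1)n$. It follows that
\[
\vec F(t,z)-C(tz)\,\vec F(t^b,z^b)=O(t^{T+1-\delta}).
\]
Multiplied by $G(t,z)G(t^b,z^b)$, the left side is a polynomial in $t$ of degree at most $(b+1)\delta+(b-1)n<T+1-\delta$. So it is zero.

The difference $\vec F-\vec g(tz)$ therefore satisfies the same functional equation. Its order $\nu$ in $t$ obeys $\nu\ge1$ and $\nu\ge b\nu$, so the difference vanishes. Hence $G\,\vec g(tz)=\vec P$. Substituting a nonzero rational for $t$, chosen so that $G$ stays nonzero, shows that all $g_j$ are rational.
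\end{proof}

\begin{theorem}\label{th:rand}
Given a weighted automaton representing $f:\N^n\to\Q$, \textsc{IsRational} runs in time polynomial in $n$ and the size of the automaton. It accepts if $f$ is rational, and otherwise rejects with probability at least $1/2$. In particular, Presburger definability for unambiguous automata over $\N^n$ is in coRP.
\end{theorem}
\begin{proof}
By (B4) we find at most $N$ words $w_j$, of length between $N$ and $2N$, such that the $g_j=f_{w_j}$ span the core. Let $A(z)$ be the product, for $i=1,\dots,n$ in order, of the matrices $\sum_{d<b}A_dz_i^d$. Then
\[
\sum_{x\in[0,b^m)^n}g_j(x)z^x=\alpha\,A(z^{b^{m-1}})\cdots A(z^b)A(z)\,A_{w_j}\beta .
\]
Take the least $m$ with $b^m>T$ and substitute $z=t\xi$. This gives a product of polynomially many matrices of univariate polynomials, whose coefficients include the entries of $H(\xi)$. The minors of order $\delta+1$ of $H$ have degree at most $T(\delta+1)$. We conclude by Lemma~\ref{lem:hankel} and the Schwartz--Zippel lemma.
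\end{proof}

\section{Possible Changes and Extensions}
We now remove the randomness from the test, extend reconstruction to real variables, and bound the size of formulas without sharing.

\subsection{A Deterministic Test}
This variant cancels the poles one direction at a time. Expanding a product of many binomials would be too costly, so we return to the core after each multiplication. Let $V^\infty$ be the core of the sections of $f$, and put
\[
W=\sum_{c\in\{0,1\}^n}z^cV^\infty,\qquad\dim W\le2^nN .
\]

\begin{algorithm}[H]
\caption{\textsc{IsRational}(Det): Deterministic rationality test}
\begin{algorithmic}
\STATE $U\gets V^\infty$
\FOR{$2^nN+1$ rounds}
 \STATE if all series in $U$ are constant, answer ``rational'' and stop
 \STATE find $u\in\N^n\setminus\{0\}$ such that some $g\in U$ is nonzero at infinitely many points of some ray $x+\N u$
 \FOR{$nN+1$ steps}
  \STATE $U\gets$ the core of the stable space generated by $(1-z^{\mu u})U$
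 \ENDFOR
\ENDFOR
\STATE answer ``not rational''
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:det}
Rationality for a weighted automaton of size $s$, and hence Presburger definability for an unambiguous one over $\N^n$, is decidable in deterministic time $2^{O(n)}s^{O(1)}$.
\end{theorem}
\begin{proof}
\emph{Finding $u$.} Let $\mathcal E$ be the space of linear forms on $U$ spanned by the evaluations $\mathrm{ev}_x$, $x\in\N^n\setminus\{0\}$. It is nonzero when $U$ contains a nonconstant series. By duality with sections, a letter $d$ acts on $\mathcal E$ by $\mathrm{ev}_x\mapsto\mathrm{ev}_{bx+d}$. As $U$ is a core, no nonzero form is killed by all words of a given length. The algebra spanned by the actions of nonempty words is therefore not nilpotent. In characteristic zero, an algebra of matrices of trace zero is nilpotent, so some nonempty word $w$ has nonzero trace.

By (B4), we can find such a $w$ of length at most $(\dim\mathcal E)^2$, and a basis of $\mathcal E$ made of evaluations at nonzero points with polynomially many digits. Some $\mathrm{ev}_x$ in this basis is killed by no power of $w$; it suffices to test the power $\dim\mathcal E$. Its images are the evaluations at $x_0=x$, $x_{j+1}=b^{|w|}x_j+[w]$. These are distinct points of $x+\N u$, where $u=x_1-x_0$. Some element of a basis of $U$ is nonzero at infinitely many of them.

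\emph{Cost.} For $|w|=k$ we have $(z^eg)_w=z^cg_{w'}$, where $|w'|=k$ and $[w]-e=[w']-b^kc$. Hence the sections of length $k$ of $z^eW$ lie in $z^{\fl{e/b^k}}W$. For large $k$ this is $W$, so $U\subseteq W$ is an invariant. The length of $u$ is thus $2^{O(n)}N^{O(1)}$.

With $e=\mu u$, each step takes place in the stable space $\sum_kz^{\fl{e/b^k}}W$. This space has $2^{O(n)}N^{O(1)}$ explicit generators, on which sections and evaluations are known, so (B4) applies. We keep as basis elements sections of $(1-z^e)g$, for $g$ in the previous basis. The bit lengths of coordinates then grow only additively from step to step, which gives the time bound.

\emph{Correctness.} The space $U$ consists of rational series after a step if and only if it did before. So the answer ``rational'' is always right.

Suppose now that $f$ is rational. Let $Z_u^d$ be the space of series which, on every ray $c+\N u$ with $c\in\Z^n$, are eventually polynomials of degree less than $d$ on each class modulo $\mu$; for $d=0$ this means eventually zero. This space is closed under sections and under multiplication by polynomials. Multiplication by $1-z^{\mu u}$ maps $Z_u^{d+1}$ into $Z_u^d$, and $W\subseteq Z_u^{nN+1}$ by Lemma~\ref{lem:per}. After rounds with directions $u_1,\dots,u_j$, we therefore have
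\[
U\subseteq W\cap Z^0_{u_1}\cap\dots\cap Z^0_{u_j}.
\]
Before round $j$, $U$ was not contained in $Z^0_{u_j}$. These intersections thus decrease strictly, and at most $\dim W$ directions are chosen before the algorithm answers ``rational''.
\end{proof}

\subsection{Mixed Integer / Real Arithmetic}\label{sec:mixed}
A vector $x\in\R^n$ is encoded by the digits of $\fl x$ in $b$'s complement, a separator, and the expansion of $x-\fl x$ in which no coordinate ends with $(b-1)^\omega$. A B\"uchi automaton recognizes $S\subseteq\R^n$ if it accepts such a word exactly when $x\in S$. Its behavior on other words is irrelevant. It is \emph{weak} if each strongly connected component is entirely accepting or entirely rejecting. Every set definable in $\langle\R,\Z,+,<\rangle$ is recognized by a deterministic weak automaton \cite{BJW}, and these are the automata that \textsc{Lira} builds.

Fix such an automaton, complete and with $N$ states, for a definable set $S$. By \cite[Theorem~7]{BFL}, the sets
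\[
F(a)=(S-a)\cap[0,1)^n,\qquad a\in\Z^n,
\]
are finite unions of rational polyhedra (not necessarily closed), and the fibers of $F$ are Presburger-definable.

We consider the states reached after the separator, with transitions by whole letters. Let $S_q\subseteq[0,1)^n$ be the set accepted from $q$, and let $\gamma_w(y)=([w]+y)/b^{|w|}$. If $w$ leads from $q$ to $q'$, then
\begin{equation}\label{eq:zoom}
y\in S_{q'}\iff\gamma_w(y)\in S_q\qquad(y\in[0,1)^n).
\end{equation}
In particular each $S_q$ is a finite union of polyhedra.

Call $q$ \emph{recurrent} if it lies on a cycle. A cycle $w$ at $q$ has a \emph{center} $[w]/(b^{|w|}-1)$, the fixed point of $\gamma_w$. Let $E_q$ be the affine hull of these centers, $L_q$ its direction, and $p_q$ one of the centers. The pair $([w],b^{|w|}-1)$ undergoes an affine update at each digit, so (B4) computes these data in polynomial time, as in Karr's analysis \cite{Karr}. Let $\mathcal H$ consist of the coordinates and, for each recurrent $q$, a basis of the linear forms vanishing on $L_q$. Completing a path into a cycle shows:
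\begin{itemize}
\item[$(*)$] if the run on $y$ from $q$ stays in the component of $q$ for $k\ge1$ letters, then $y$ is within $b^{-k}$ of $E_q$ in the sup norm.
\end{itemize}

\begin{lemma}\label{lem:real}
Let $q$ be recurrent and $y,y'\in[0,1)^n$. Then $y\in S_q\Leftrightarrow y'\in S_q$ in each of the following cases:
(i) $y'-y\in L_q$;
(ii) $\ell(y-p_q)$ and $\ell(y'-p_q)$ have the same sign for all $\ell\in\mathcal H$.
\end{lemma}
\begin{proof}
Let $p$ be the center of a cycle $w$ at $q$. Membership of $p+t(y-p)$ in $S_q$ is constant for small $t>0$, since $S_q$ is a finite union of polyhedra. By \eqref{eq:zoom} it is unchanged when $t$ is divided by $b^{|w|}$. So it is constant on $0<t\le1$.

(i) Let centers $c_0,\dots,c_r$ span $E_q$. Composing the homotheties just found, membership of $ty+\sum\lambda_ic_i$ equals that of $y$ whenever $t>0$, $\lambda_i\ge0$ and $t+\sum\lambda_i=1$. Write $y'-y=\sum\eta_ic_i$ with $\sum\eta_i=0$. Then
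\[
ty'+\textstyle\sum\lambda_ic_i=ty+\sum(\lambda_i+t\eta_i)c_i .
\]
Take $t$ small and all $\lambda_i$ equal.

(ii) Write $p=p_q$. The points of $[0,1)^n$ with given signs form a convex set $\sigma$, so it suffices to show that membership is locally constant on $\sigma$. If $p\in\sigma$, then $\sigma=\{p\}$. Otherwise let $y\in\sigma$ and $y_t=p+t(y-p)$. Call $t\in(0,1)$ generic if no nonconstant coordinate of $y_t$ lies in $\Z[1/b]$; this excludes countably many $t$.

Among the states visited from $q$ on the generic $y_t$, choose $q'$ whose component is last in a topological order. Say it is reached by the prefix $w$ of $y_t$. For generic $t'$ near $t$, the expansion of $y_{t'}$ also starts with $w$, and its run then stays in the component of $q'$. By $(*)$, all these $\gamma_w^{-1}(y_{t'})$ lie in $E_{q'}$, so $y-p\in L_{q'}$. The forms defining $L_{q'}$ belong to $\mathcal H$, hence $\sigma-p\subseteq L_{q'}$.

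By (i) for $q'$ and \eqref{eq:zoom}, membership is constant on $\sigma\cap\gamma_w([0,1)^n)$. This is a neighborhood of $y_t$ in $\sigma$, because $t$ is generic and the coordinates with $y_i=p_i$ are constant on $\sigma$. The homothety with center $p$ and ratio $t$ maps $\sigma$ into itself and preserves membership. So membership is constant near $y$ as well.
\end{proof}

\begin{theorem}\label{th:mixed}
Let a deterministic weak B\"uchi automaton with $N$ states recognize a set $S\subseteq\R^n$ definable in $\langle\R,\Z,+,<\rangle$. A quantifier-free formula defining $S$ can be computed in deterministic time polynomial in $N$ and $n$.
\end{theorem}
\begin{proof}
Each orthant of $\Z^n$ is identified with $\N^n$ by $a_i\mapsto-1-a_i$ on its negative coordinates. This complements their digits. In each orthant, every fiber of $F$ is thus recognized by a deterministic automaton with $nN$ states, and Lemma~\ref{lem:tile} applies with $nN$ in place of $N$.

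The formula takes $a=\fl x$ and reflects it into $\N^n$ with conditionals. It then shrinks this point as in \textsc{Reconstruct} and reflects it back. This yields the bits of a point $a'$ with $F(a')=F(a)$. The formula runs the automaton on $a'$, the separator, and the first $N$ fractional letters of $x$. A recurrent state $q$ occurs after some $j\le N$ of these letters, and
\[
x\in S\iff y\in S_q,\qquad\text{where }y=b^jx-\fl{b^jx}.
\]
For every possible $(j,q)$, the formula contains the comparisons of $\ell(y-p_q)$ with $0$, for $\ell\in\mathcal H$. By Lemma~\ref{lem:real}(ii) their outcomes determine the answer. It remains to compute this answer from them in polynomial time.

Linear programming gives a rational $y'\in[0,1)^n$ with the same signs. Its expansion may have an exponentially long period, so we do not read all of it. We follow the run, replacing $y'$ by $by'-\fl{by'}$ at each letter. This keeps the initial common denominator of $y'$.

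Suppose the current state $q'$ is recurrent. If $y'\notin E_{q'}$, its distance to $E_{q'}$ is at least $2^{-(nN)^{O(1)}}$, and by $(*)$ the run leaves the component within polynomially many letters. This happens at most $N$ times. If $y'\in E_{q'}$, no coordinate equals $1$ on all of $E_{q'}$. Concatenating cycles, we get a cycle $w$ at $q'$ in which every coordinate has a digit other than $b-1$. Its center has expansion $w^\omega$. By Lemma~\ref{lem:real}(i), $y'\in S_{q'}$ exactly when the component of $q'$ is accepting.
\end{proof}

\subsection{Formulas without Sharing}
\begin{proposition}\label{prop:plain}
Under the hypotheses of Theorem~\ref{th:rec} with $S$ definable, or those of Theorem~\ref{th:mixed}, a plain formula for $S$ can be computed in time $2^{(n+\log N)^{O(1)}}$. This is quasi-polynomial in the size of a transition table over $\Sigma$.
\end{proposition}
\begin{proof}
A \emph{trace} of \textsc{Shrink} lists the $(p_i,q_i)$ and, for each $i$, a signed coordinate of $y_i$ equal to $\lambda_i$. There are $Q^{O(n^2)}$ candidate traces. For a fixed trace, $y_i$, $\lambda_i$ and $h'$ are affine functions of $h$. The proof of alignment uses only $\lambda_i=\|y_i\|_\infty$, inequality \eqref{eq:ft} and the outcomes of the loop tests. These are linear constraints on $h=\fl{x/M}$.

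We output the disjunction, over all traces, of these constraints conjoined with ``$x'$ is accepted''. The digits of $x'$ are $\fl{x'_i/b^k}-b\fl{x'_i/b^{k+1}}$. The existence of a path between two states is expressed by Savitch's recursive halving, in size $(nN)^{O(\log nN)}$.

In the mixed case we also take a disjunction over the $2^n$ orthants, the pairs $(j,q)$, and the accepted sign vectors of Lemma~\ref{lem:real}. There are $(nN)^{O(n)}$ realizable sign vectors, and linear programming enumerates them.
\end{proof}

\section{Comparison with Other Algorithms}
We first relate our algorithms to earlier ones, then show what unambiguity and sharing are needed for.

\subsection{Earlier work}
Definability was shown decidable by Honkala \cite{Hon} for $n=1$ and by Muchnik \cite{Muc} in general; Leroux \cite{Ler05} puts the cost of Muchnik's procedure at four exponentials. For $n=1$ and deterministic automata, quasi-linear tests are known in both digit orders \cite{MS,BMMR}.

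The closest result is Leroux's \cite{Ler05}. He decides definability and computes a Presburger formula in deterministic polynomial time, with the dimension as part of the input, for deterministic automata over $\Z^n$ reading least significant digits first. For other automata it requires determinization, which is exponential even on finite sets. For example, the numbers with at most $2k$ digits whose $k$th most significant digit is $1$ need $O(k)$ deterministic states in one order and $2^{\Omega(k)}$ in the other. Our algorithms avoid this step. On Leroux's own class of automata, his test keeps the advantage of being deterministic and polynomial in $n$ at once.

For real variables, Milchior \cite{Mil} extracts quantified formulas for finite unions of intervals in dimension one, and Leroux \cite{Ler08} computes closed convex hulls in exponential time. The conical shape of the sets attached to recurrent states, with which Lemma~\ref{lem:real} starts, goes back to Boigelot, Brusten and Leroux \cite{BBL}.

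Testing rationality through a degree bound and a Hankel matrix is the method of Bell and Coons \cite{BC} for a scalar Mahler equation in one variable. Lemma~\ref{lem:hankel} follows it. The new ingredient is Lemma~\ref{lem:deg}, which holds in any dimension and is linear in the number of states. Lemma~\ref{lem:cyc} is a form of a classical fact about hypersurfaces stable under power maps; its univariate case is in \cite{AS}.

\subsection{Complexity bounds}
\begin{theorem}\label{th:nfa}
For nondeterministic automata with $s$ states recognizing subsets of $\N^n$, with $n$ given in unary, Presburger definability is PSPACE-complete. A definable set has a quantifier-free formula of size $2^{O(s)}n^{O(1)}$, and size $2^{\Omega(s)}$ can be necessary. Both lower bounds hold for $n=1$.
\end{theorem}
\begin{proof}
The formula comes from the subset construction and Theorem~\ref{th:rec}. For membership in PSPACE, note that a section $f_w$ of the indicator depends only on the set of states from which $w$ is accepted. We may thus take $N=2^s$. The sets arising from words with $|w|\ge N$ index a spanning family of the core, and they are recognizable in polynomial space. For each point $\xi$ of the grid in \textsc{IsRational}, the matrix $H(\xi)$ has exponential size. Its entries are sums of at most $(T+1)^n$ monomials, so their bits are computable in polynomial space. Rank is computable in polylogarithmic space \cite{Mul}. We try all $\xi$ and apply Lemma~\ref{lem:hankel}.

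For hardness we reduce from universality of a language $L\subseteq\{0,1\}^*$ given by a nondeterministic automaton \cite{MeS}. Code $0$ by $00$ and $1$ by $01$. Let $X$ be the set of numbers with an expansion $1\,\mathrm{code}(v)\,11\,0^j$ such that $v\notin L$. Then $\N\setminus X$ has an automaton of linear size. If $L$ is universal, $X$ is empty. Otherwise $X$ is infinite and has density zero, so it is not eventually periodic, hence not definable.

For the size bound, let $m$ be the number whose expansion codes the list of all $k$-bit words in increasing order, with separators. The set $\N\setminus\{m\}$ is definable, and an automaton with $O(k)$ states recognizes it by guessing an error in the list, as in \cite{MeS}. Consider a formula of size $K$ for it. Let $e\le2^K$ be the product of the denominators at all its nodes, and substitute $x=ey+r$ with $0\le r<e$.

By induction along the nodes, for integers $y$ above a bound $2^{O(K)}$, every subformula has a constant truth value and every term has the form $ay+c$. Here $|a|,|c|\le2^{O(K)}$, and $a$ is an integer multiple of the product of the denominators at later nodes. Indeed $\fl{ay+c}=ay+\fl c$, and a nonzero integer slope fixes the sign of $ay+c$ once $y>|c|$. The set defined is therefore periodic beyond $2^{O(K)}$. Since $m\ge2^{2^k}$, we get $K=\Omega(2^k)$.
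\end{proof}

\begin{proposition}
Suppose all finite subsets of $\N$ recognized by deterministic automata with $N$ states have plain formulas of size $N^{O(1)}$. Then polynomial-size branching programs have polynomial-size Boolean formulas; that is, nonuniform logarithmic space equals nonuniform $\mathrm{NC}^1$.
\end{proposition}
\begin{proof}
At polynomial cost, a branching program can be layered so that all nodes of a layer test the same variable. Give each layer a fresh variable. The program becomes a deterministic automaton on binary words of a fixed length. Prefixing the digit $1$ turns its language into a finite set of numbers.

An atom of a plain formula for this set is evaluated from the digits by a constant number of rounds of iterated addition, multiplication, division and comparison. The integers involved have polynomial length, so the atom has a circuit of logarithmic depth \cite{BCH}, hence a Boolean formula of polynomial size. Substitute these formulas for the atoms and identify the fresh variables with the original ones.
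\end{proof}

\section{Conclusion and Future Work}
We have shown that the last step of automata-based quantifier elimination, the return to a formula, takes polynomial time when sharing, conditionals and integer parts are allowed. Over the natural numbers it needs only an unambiguous automaton, and the same degree bound tells us whether a formula exists at all.

We have not implemented these algorithms. The formulas contain Boolean circuits for lattice reduction and linear programming, so they are not meant for human readers. The constants $B$ and $M$ are worst-case values, and a practical version should adapt them to the automaton.

Two questions remain open. We do not know whether the test of Theorem~\ref{th:rand} can be made deterministic without the factor $2^{O(n)}$. We also do not know whether Theorem~\ref{th:mixed} extends to unambiguous B\"uchi automata, since \S\ref{sec:mixed} relies on determinism.

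\end{document}
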